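# The Exact Exponent of Monotone-minus-Linear Least Squares in Multivariate Lipschitz Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz function becomes monotone once a steep enough linear trend is added. It can therefore be estimated by isotonic least squares, with the slope selected from the data. Takatsu, Zhang and Kuchibhotla showed that this method is nearly minimax optimal for one covariate, and left its multivariate rates open. We show that the optimality cannot extend beyond two covariates. Consider uniform design on $[0,1]^d$ with $d\ge3$, Gaussian errors, and the usual piecewise constant isotonic fit. The best worst-case squared error attainable by any choice of the slope vector, even one that knows the regression function, is $n^{-\gamma_d+o(1)}$, where

$$\gamma_d=\min\Big\{\frac{2(d+1)}{d(d+4)},\ \frac4{3d}\Big\}<\frac2{d+2}.$$

Attaining this exponent requires a slope that grows polynomially in $n$. The true Lipschitz constant gives only $n^{-1/d+o(1)}$. The proof rests on a regularity theory for the level surfaces of the fit.

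## 1 Introduction

We observe $n$ independent pairs satisfying

$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim\mathrm{Unif}[0,1]^d,\qquad \xi_i\sim N(0,1),\tag{1}$$

with errors independent of the covariates. The regression function belongs to

$$\mathrm{Lip}=\{f:\ |f(x)-f(x')|\le |x-x'|_1\text{ for all }x,x'\}.$$

The minimax rate over this class in squared $L_2$ loss is $n^{-2/(d+2)}$ (Stone, 1982).

Takatsu, Zhang and Kuchibhotla (2023), henceforth TZK, approach this problem through shape constraints. If every entry of $L\in\mathbb R^d$ is at least one, then $f_0(x)+L^\top x$ is coordinate-wise nondecreasing. One may therefore fit a monotone function to $Y_i+L^\top X_i$, subtract the trend, and select $L$ on held-out data. For $d=1$, TZK prove that isotonic least squares then attains the minimax rate up to logarithms. They state the decomposition in every dimension and leave the multivariate rates for future work.

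The existing theory does not settle the matter. The rate $n^{-1/d}$ for multivariate monotone functions is slower than $n^{-2/(d+2)}$ when $d\ge3$. However, the shifted signal is both Lipschitz and, for large $L$, nearly linear, and its slope is a free tuning parameter. We determine how much this freedom can achieve under model (1), up to factors $n^{o(1)}$.

- **A lower bound for every tuning rule.** For $d\ge3$ and each $n$, we give one explicit Lipschitz function at which the squared error is at least $n^{-\gamma_d-o(1)}$ for all $L\in\mathbb R^d$ simultaneously. No validation scheme can therefore restore minimax optimality.
- **A matching upper bound.** A deterministic slope attains the exponent $\gamma_d$. So does hold-out selection over a suitable grid.
- **The true constant is a poor slope.** Slopes of at most polylogarithmic size give the worst-case rate $n^{-1/d+o(1)}$. Overstating the Lipschitz constant by a suitable power of $n$ improves the exponent.
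- **The loss is due to least squares.** With a block max–min estimator, the same decomposition is nearly minimax in every dimension.

| Dimension | Minimax exponent | Least squares, best slope | Least squares, true constant | Size of best slope |
|---|---|---|---|---|
| $3$ | $2/5$ | $8/21$ | $1/3$ | $n^{1/21}$ |
| $4$ | $1/3$ | $5/16$ | $1/4$ | $n^{1/16}$ |
| $d\ge5$ | $2/(d+2)$ | $4/(3d)$ | $1/d$ | $n^{1/(3d)}$ |

*Table 1: Exponents $\gamma$ in the worst-case squared error $n^{-\gamma+o(1)}$ over $\mathrm{Lip}$ under model (1).*

### Notation

The dimension is fixed, $N=n^{1/d}$ and $D=d-1$. We write $x_{[j]}$ for the $j$th coordinate, $\mathbf 1=(1,\dots,1)$, and $\preceq$ for the coordinate-wise order. *Monotone* means nondecreasing in this order, and an *upper set* is a set with monotone indicator. The norm $\|\cdot\|$ is that of $L_2[0,1]^d$, and $|Q|$ is the volume of a set $Q$. Constants $c,C>0$ may change between occurrences, and $\mathrm{plog}$ denotes a factor $(\log n)^C$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$.

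## 2 Literature Review

Han, Wang, Chatterjee and Samworth (2019) showed that least squares attains the rate $n^{-1/d}$ over bounded monotone functions, up to logarithms. Block estimators were studied by Fokianos, Leucht and Neumann (2020), Deng and Zhang (2020), and Han and Zhang (2020). TZK suggest them for the multivariate problem, citing the suboptimal adaptation of least squares to signals of low complexity. Our obstruction concerns the worst-case rate itself.

The closest lower bounds concern least squares over a fixed class. Kur, Gao, Guntuboyina and Sen (2024) proved suboptimality in convex regression. For least squares under a fixed Lipschitz constraint with $d\ge3$, Peng (2026) obtained the sup-norm rate $n^{-1/(2d)}$ and Wang (2026) obtained the squared $L_2$ rate $n^{-1/d}$. Both use triangular waves. Dai, Song, Barber and Raskutti (2020) used a linear function plus a sinusoid to exhibit bias in univariate isotonic regression, and our example has the same form. These results do not cover the present estimator or an optimized tuning parameter. Here tuning changes the exponent.

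The closest work in method is Cheng and Zhang (2026), on convex least squares. They identify the gain from fitting noise with the $d$th root of the Hessian determinant, derive bias from its concavity, and average translated fits in a multiscale argument. The analogous functional for monotone functions is the geometric mean of the partial derivatives. It arises from a scaling symmetry that is familiar from nondominated sorting (Calder, Esedoglu and Hero, 2014).

The exponent $(5-d)/3$ below is the roughness exponent predicted for random-field interfaces by Grinstein and Ma (1982). Dembin, Elboim and Peled (2025) established it for surfaces with a prescribed quadratic elastic energy. Isotonic regression has no such energy, so we have to derive one. In doing so we borrow the strategy of large-scale regularity from homogenization (Avellaneda and Lin, 1987; Armstrong and Smart, 2016), the blow-up method of Simon (1997), and the Hölder argument of Ishii and Lions (1990).

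## 3 Estimation Procedures

For $L\in\mathbb R^d$, let $(\hat g_{L,i})_{i\le n}$ minimize $\sum_i(Y_i+L^\top X_i-g_i)^2$ subject to $g_i\le g_k$ whenever $X_i\preceq X_k$. Define

$$\hat g_L(x)=\max\{\hat g_{L,i}:X_i\preceq x\},\qquad \hat f_L(x)=\hat g_L(x)-L^\top x,\tag{2}$$

where an empty maximum is read as $\min_i\hat g_{L,i}$. Isotonic regression is a contraction in the supremum norm, so

$$\|\hat f_L-\hat f_{L'}\|_\infty\le2|L-L'|_1.\tag{3}$$

The two-stage procedure of TZK returns $\hat f_{\hat L}$, where $\hat L$ minimizes the validation error over a set $\mathcal L\subset[-L_+,L_+]^d$. We let $n$ denote the size of the training sample and take a validation sample of the same size.

## 4 Rates of Convergence

For $d\ge3$, set

$$\zeta=\max\Big\{\frac{5-d}3,0\Big\},\qquad L^*=N^{(1-\zeta)/(3-\zeta)},\qquad \rho_n(L_+)=\frac1{N\min(L_+,L^*)}.$$

Then $\rho_n(1)=n^{-1/d}$ and $\rho_n(\infty)=n^{-\gamma_d}$.

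### 4.1 A lower bound for all slopes

**Theorem 4.1.** *Consider model (1) with $d\ge3$. Let $\varepsilon>0$, and let $L_+\in[1,\infty]$ depend arbitrarily on $n$. There is a sequence $\ell=\ell_n$ such that, at*

$$f_0(x)=\ell\sum_{j=1}^d\sin(x_{[j]}/\ell)\in\mathrm{Lip},$$

*we have w.o.p.*

$$\inf_{L\in\mathbb R^d:\ |L|_\infty\le L_+}\ \int_{[1/4,3/4]^d}(\hat f_L-f_0)^2\ \ge\ n^{-\varepsilon}\rho_n(L_+).$$

The infimum is taken after the data are drawn, so the bound covers every selection rule. It is also not a boundary effect.

**Remark 4.1 (Other extensions of the fit).** If $L_+\le N$, the resulting lower bound on $\|\hat f_L-f_0\|^2$ remains valid when (2) is replaced by any monotone extension of the fitted values.

### 4.2 Attaining the bound

**Theorem 4.2.** *Consider model (1) with $d\ge3$. Let $\varepsilon>0$ and $L=\Lambda\mathbf 1$, where $\Lambda\in[1,L^*]$ is deterministic. Then w.o.p., simultaneously for all $f_0\in\mathrm{Lip}$,*

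$$\|\hat f_L-f_0\|^2\le n^{\varepsilon}(N\Lambda)^{-1}.$$

**Corollary 4.3 (Hold-out selection).** *In the same model, let $1\le L_+\le N^{1/2}$. Suppose $\mathcal L\subset[-L_+,L_+]^d$ has cardinality polynomial in $n$ and contains $\min(L_+,L^*)\mathbf 1$. Then, for every $\varepsilon>0$ and uniformly over $\mathrm{Lip}$,*

$$\|\hat f_{\hat L}-f_0\|^2=O_P\big(n^\varepsilon\rho_n(L_+)\big).$$

### 4.3 Comparison with the minimax rate

The following routine bounds locate the failure. The block estimator replaces $\hat g_L(x)$ by $\max_{x'\preceq x}\min_{x''\succeq x}$ of the average shifted response in $[x',x'']$, using only boxes that contain data.

**Proposition 4.4.** *Under model (1) with $L=\mathbf 1$, the squared error is at most $\mathrm{plog}\cdot n^{-2/(d+2)}$ w.o.p., uniformly over $\mathrm{Lip}$, for least squares when $d=2$ and for the block estimator in every dimension.*

The results of this section are proved in Appendix D.

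## 5 The Two Sources of Error

This section is a heuristic guide to the proofs. Take $L=\Lambda\mathbf 1$ and rescale the design to unit density, so that the signal has slope $a\asymp\Lambda/N$.

A level surface of the fit is pulled toward the true level surface with strength $a$. It also profits from passing below positive errors and above negative ones. This profit is a strictly concave function of the tilt of the surface, so bending has a cost. As a result, the surface is rigid at lengths below $R=a^{-1/2}$, which is of order $(N\Lambda)^{-1/2}$ in the original units. Oscillations of $f_0$ on shorter scales are lost, at a squared error of $(N\Lambda)^{-1}$.

A steeper slope shortens this length but increases the fluctuations of the fitted values. The noise displaces a level surface by about $R^\zeta$, at a squared error of $a^2R^{2\zeta}\asymp(\Lambda/N)^{2-\zeta}$. The two errors agree at $\Lambda=L^*$:

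$$(NL^*)^{-1}=(L^*/N)^{2-\zeta}.\tag{4}$$

The difficulty is that the relevant tilts are of order $1/\Lambda$. The cost of bending is then a polynomially small correction to the profit, and cutting and pasting local fits loses too much. Lemma B.1 instead composes fits with one another, in a way that makes the first-order errors cancel exactly.

## 6 Conclusions

In model (1), monotone-minus-linear least squares reaches the Lipschitz minimax exponent precisely when $d\le2$. For $d\ge3$ its best exponent is $\gamma_d$, and any further improvement must change the monotone estimator rather than the selection of $L$.

Several questions remain. We have not identified the subpolynomial factors. The function in Theorem 4.1 depends on $n$, and we do not show that one fixed function is equally hard. The upper bound uses uniform design and constant error variance, and the exponent may be worse in the broader setting of TZK.

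## Appendix A: A Variational Problem for Monotone Functions

We take $d\ge3$ unless stated otherwise. Let $\{x_i\}$ be a unit-rate Poisson process on $\mathbb R^d$ with independent $N(0,1)$ marks $\xi_i$. The sample is its restriction to an axis-parallel box $\mathcal B$ of volume $n$, which we identify with $[0,1]^d$ by rescaling the coordinates. Conditioning on exactly $n$ points multiplies probabilities by at most $C\sqrt n$. Hence statements that hold w.o.p. transfer to model (1).

**Concentration.** Suppose $F$ depends only on the marked points in a set of volume $V\ge1$, and inserting a point with mark $\xi$ changes $F$ by at most $|\xi|+1$. Then

$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{C\lambda^2V},\qquad|\lambda|\le1.\tag{A.1}$$

To see this, reveal $\lceil V\rceil$ pieces of volume at most one in turn. The $k$th martingale difference is bounded by $S_k+\mathbb ES_k$, where $S_k$ is the sum of $|\xi_i|+1$ over the $k$th piece. This variable is independent of the past and has all exponential moments.

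**Surfaces.** Write $x=(y,z)$, where $z=\mathbf 1^\top x/\sqrt d$ and $y$ is the projection of $x$ on $\mathbf 1^\perp\cong\mathbb R^D$. Then

$$x\preceq x'\quad\Longrightarrow\quad|x'-x|\le\sqrt d\,(z'-z).\tag{A.2}$$

A *surface* is a function $s:\mathbb R^D\to\mathbb R$ for which $z-s(y)$ is monotone. Equivalently, $s$ is Lipschitz with gradient in the closure of the simplex

$$\Delta=\{p\in\mathbf 1^\perp:\ p_{[j]}<d^{-1/2}\text{ for all }j\}.$$

Surfaces are $\sqrt d$-Lipschitz. They are closed under maxima, minima and continuous patching. On $\Delta$ define

$$\Phi(p)=\prod_{j=1}^d\big(1-\sqrt d\,p_{[j]}\big)^{1/d}.$$

This function has a negative definite Hessian, $\Phi(0)=1$ and $\nabla\Phi(0)=0$.

Let $U(s)=\{z\ge s(y)\}$ and

$$\xi(s',s)=\sum_i\xi_i\big(1_{U(s')}-1_{U(s)}\big)(x_i).$$

Let $\#(s',s)$ be the number of points in $U(s')\triangle U(s)$. A subscript $\Omega$ restricts a sum to $y_i\in\Omega$.

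For a surface $f$, $H>0$, $b\ge0$ and bounded sets $Q\subset\mathbb R^d$, $\Omega\subset\mathbb R^D$, define

$$M_Q(f,H,b)=\max\Big\{\sum_{x_i\in Q}\big(\xi_iv(x_i)-bv(x_i)^2\big):\ |v|\le H,\ u=z-f(y)+v\text{ is monotone}\Big\},$$

$$T_\Omega(f,H)=\max\{\xi_\Omega(s,f):\ s\text{ is a surface},\ |s-f|\le H\}.$$

We omit $b$ when it is zero. In $M_Q$, only the constraints at the points of $Q$ matter. Indeed, feasible values $u_i$ extend to $\max_i\{u_i-K|(x_i-x)_+|_1\}$, clipped to $[z-f-H,z-f+H]$. Here $K$ depends only on the points and a bound for $|u_i|$. We always use this continuous extension.

For a random function $u$, put

$$\langle u\rangle=|Q|^{-1}\,\mathbb E\sum_{x_i\in Q}\xi_iu(x_i).$$

This quantity is linear in $u$ and vanishes for deterministic $u$.

**Lemma A.1.**

*(i) For $p\in\Delta$, the ratio $\mathbb EM_Q(p\cdot y,H,b)/|Q|$ converges along the dilates of any parallelepiped to its infimum $m(p,H,b)$ over all parallelepipeds. Moreover,*

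$$m\big(p,\Phi(p)H,b/\Phi(p)\big)=\Phi(p)\,m(0,H,b).$$

*(ii) If $Q$ is a cube of side $W$, $|f|\le H'$ and $H\le H'$, then*

$$\mathbb EM_Q(f,H,b)/|Q|\le m(0,H,b)+CH'^2/W.$$

*(iii) If $Q=\Omega\times[0,W]$, $|f|\le H'$ and $H\le H'$, then*

$$\big|\mathbb EM_Q(f,H)/|Q|-\mathbb ET_\Omega(f,H)/|\Omega|\big|\le CH'^2/W.$$

*Proof.* (i) As a function of $Q$, the expectation is translation invariant and subadditive, and lies in $[0,H|Q|]$. Tiling a large parallelepiped by translates of a fixed one proves convergence to the infimum. The map $x_{[j]}\mapsto x_{[j]}(1-\sqrt d\,p_{[j]})/\Phi(p)$ preserves order and volume, and turns $z-p\cdot y$ into $\Phi(p)z$. This gives the identity.

(ii) Tile $\mathbb R^d$ by translates of $Q$, and solve the translated problem on each tile. Let $\sqrt d\,\phi(x)$ be the distance from $x$ to the tile boundaries, and clip each solution to $[z-\phi,z+\phi]$. By (A.2), the functions $z\pm\phi$ are monotone, and $z+\phi(x)\le z'-\phi(x')$ when $x\preceq x'$ lie in different tiles. The clipped function is therefore monotone on $\mathbb R^d$.

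It has the form $z+F+\tilde v$, where $F$, the clipped version of $-f$, is deterministic and periodic. We have $|\tilde v|\le|v|$, and $\tilde v=v$ where $\phi\ge2H'$. Clipping thus lowers the expected objective per unit volume by at most $CH'^2/W$. Now average over all shifts of the tiling. This makes $F$ constant and preserves the constraints. Concavity of the objective gives the claim.

(iii) Put $g=z-f(y)$. Given a feasible $u=g+v$, each set $\{u\ge t\}$ equals $U(s_t)$ for a surface with $|s_t-f-t|\le H$, and

$$v=\int\big(1_{U(s_t)}-1_{U(f+t)}\big)\,dt.$$

Conversely, this formula gives a feasible $v$ for any such family $s_t$, nested or not, because $g+v=\int(1_{U(s_t)}-1\{t\le0\})\,dt$. We may therefore optimize each level separately. Levels in $[2H',W-2H']$ each contribute $\mathbb ET_\Omega(f,H)$. The other contributing levels have total length at most $8H'$, and each contributes at most $2H|\Omega|$ in expectation. ∎

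Write $\kappa(H)=m(0,H,0)$ and $\kappa_*=\sup_H\kappa(H)$. Since $\kappa$ is nondecreasing and $\Phi\le1$,

$$\Phi(p)\kappa(H)\le m(p,H,0)\le\Phi(p)\kappa_*.\tag{A.3}$$

Also $\kappa_*\ge\kappa(1)>0$. For this, take $v(x_i)=\operatorname{sign}\xi_i$ at points with no neighbour within distance $2\sqrt d$, and zero at the other points. These values are feasible by (A.2).

## Appendix B: Regularity of Optimal Surfaces

Call $\nu>1$ *admissible* if $\nu\zeta<1$, $\kappa_*<\infty$, and $\kappa_*-\kappa(H)=O(H^{-\mu})$ for some $\mu>2(\nu-1)$. We first derive regularity from admissibility. We then use regularity to show that every $\nu>1$ with $\nu\zeta<1$ is admissible.

Put $\delta_0=1/(2\sqrt d)$. We consider a width $r$ and a height $A$ with

$$A/\delta_0\le r\le A^\nu,\qquad\delta:=A/r.\tag{B.1}$$

Define

$$\mathcal A_\delta w=-\kappa_*\operatorname{tr}\{\nabla^2\Phi(\delta\nabla w)\,\nabla^2w\}.$$

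This operator is uniformly elliptic for $0\le\delta\le\delta_0$ and $|\nabla w|\le1$.

### B.1 The cost of bending

In this subsection, periodic means $\mathbb Z^D$-periodic, and integrals are over the unit torus.

**Lemma B.1.** *Let $\nu$ be admissible, let $w$ be smooth and periodic with $|\nabla w|\le1$, and let $k,\eta>0$. For every sufficiently small $\theta>0$, the following holds for all large $A$ and all $r$ satisfying (B.1). Let $w'$ be periodic with $|w'|\le k$, put*

$$f_t(y)=Aw(y/r-t),\qquad f'_t(y)=Aw'(y/r-t),$$

*and suppose that $f'_0$ is a surface. Then, along growing cubes $Q$,*

$$\liminf_Q\frac1{|Q|}\int\mathbb E\big\{M_Q(f_t,\theta A)-M_Q(f'_t,2\theta A)\big\}dt\ \ge\ \delta^2\Big\{\int(w-w')\mathcal A_\delta w-\eta\Big\}.$$

*Proof.* **Step 1: random coordinates.** Let $H=A/\log A$. Since $\delta\ge A^{1-\nu}$, admissibility gives $\kappa_*-\kappa(H)=o(\delta^2)$ as $A\to\infty$. For $|p|\le\delta$, let $u^p$ attain $M_Q(p\cdot y,H)$. By (A.3),

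$$\langle u^p\rangle\ge\kappa_*\Phi(p)-o(\delta^2).$$

With an orthonormal basis $e_1,\dots,e_D$ of $\mathbb R^D$, set

$$\bar u=\frac1{2D}\sum_j\big(u^{\delta e_j}+u^{-\delta e_j}\big),\qquad\Theta_j=\frac{u^{-\delta e_j}-u^{\delta e_j}}{2A}.\tag{B.2}$$

Then $|\bar u-z|\le H$, $|\Theta-y/r|\le CH/A$ and $\langle\bar u\rangle\ge\kappa_*-C\delta^2$. Because each $u^p$ is monotone,

$$|\Theta(x')-\Theta(x)|_1\le(D/A)\{\bar u(x')-\bar u(x)\}\quad\text{for }x\preceq x'.\tag{B.3}$$

This yields a composition rule. Suppose $F(x,\omega)$ is continuous, monotone in $x$ and smooth in $\omega$, with $|\nabla_\omega F(x,\Theta(x))|_\infty<\tau A/D$ for all $x$. Then $F(x,\Theta(x))+\tau\bar u(x)$ is monotone. Indeed, along an increasing segment this function is continuous, and by (B.3) it does not decrease over a sufficiently short step from any point.

Below, $\chi$ denotes a smooth, even, nonnegative periodic function with integral one.

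**Step 2: a lower bound for $f_t$.** Put $p(\sigma)=\delta\nabla w(\sigma)$ and

$$F^t(x,\omega)=\int\chi(\omega-t-\sigma)\{u^{p(\sigma)}(x)+r\,p(\sigma)\cdot\omega\}\,d\sigma-A(w*\chi)(\omega-t).$$

The derivative of the linear term cancels the derivative of the last term. Since $\int\nabla\chi=0$,

$$\nabla_\omega F^t=\int\nabla\chi(\omega-t-\sigma)\{u^{p(\sigma)}(x)+r\,p(\sigma)\cdot\omega-z\}\,d\sigma.$$

At $\omega=\Theta(x)$, the expression in braces is $O(H)$. With $\tau=C_\chi H/A$, the function

$$\tilde u^t=\frac{F^t(\cdot,\Theta)+\tau\bar u}{1+\tau}$$

is therefore monotone. It lies within $A\|w*\chi-w\|_\infty+O(H)$ of $z-f_t$. Choose $\chi$ so that $\|w*\chi-w\|_\infty\le\theta/2$. Then $\tilde u^t$ is feasible for $M_Q(f_t,\theta A)$ when $A$ is large.

As $\int p=0$, we have the exact identity

$$\int F^t(x,\omega)\,dt=\int u^{p(\sigma)}(x)\,d\sigma-A\int w\qquad\text{for every }\omega.$$

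Using $\Phi\le1$ and $\tau\to0$, we obtain

$$\frac1{|Q|}\int\mathbb EM_Q(f_t,\theta A)\,dt\ge\int\langle\tilde u^t\rangle\,dt\ge\kappa_*\int\Phi(\delta\nabla w)-o(\delta^2).\tag{B.4}$$

**Step 3: an upper bound for $f'_t$.** Choose a new $\chi$, independent of $\theta$, such that

$$\Big|\int(w'*\chi-w')\mathcal A_\delta w\Big|\le\eta/3$$

for all $|w'|\le k$ and $\delta\le\delta_0$. This is possible because the functions $\mathcal A_\delta w$ are equicontinuous. Let $u_t$ attain $M_Q(f'_t,2\theta A)$. Put $q=\nabla(w'*\chi)$ and

$$G^\sigma(x,\omega)=\int\chi(\omega-t-\sigma)\,u_t(x)\,dt-A\,q(\sigma)\cdot\omega.$$

If $u_t$ is replaced by $z-f'_t$, integration by parts shows that $\nabla_\omega G^\sigma$ vanishes at $\omega=y/r$. Hence $|\nabla_\omega G^\sigma(x,\Theta(x))|\le C_{\chi,k}(\theta A+H)$.

With $\tau=C'_{\chi,k}\theta$, the function $\{G^\sigma(\cdot,\Theta)+\tau\bar u\}/(1+\tau)$ is thus monotone for large $A$. It lies within $O(A)$ of $z-\delta q(\sigma)\cdot y/(1+\tau)$. This slope belongs to $\Delta$, because $\delta q(\sigma)$ is an average of gradients of a surface. By (A.3) and concavity of $\Phi$, with $p=p(\sigma)$ and $q=q(\sigma)$,

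$$\begin{aligned}\limsup_Q\big\{\langle G^\sigma(\cdot,\Theta)\rangle+\tau\langle\bar u\rangle\big\}&\le\kappa_*(1+\tau)\,\Phi\Big(\frac{\delta q}{1+\tau}\Big)\\&\le\kappa_*\{\Phi(p)+\nabla\Phi(p)\cdot(\delta q-p)\}+\tau\kappa_*(1+C\delta^2).\end{aligned}$$

The second line uses $\Phi(p)-p\cdot\nabla\Phi(p)\le1+C\delta^2$.

Since $\int q=0$, we have $\int G^\sigma d\sigma=\int u_t\,dt$. Integrate the last display over $\sigma$ by Fatou's lemma, use $\langle\bar u\rangle\ge\kappa_*-C\delta^2$, and integrate by parts. This gives

$$\limsup_Q\int\langle u_t\rangle\,dt\le\kappa_*\int\Phi(\delta\nabla w)+\delta^2\int(w'*\chi-w)\mathcal A_\delta w+C\tau\delta^2.$$

Take $\theta$ so small that $C\tau\le\eta/3$, and subtract from (B.4). ∎

### B.2 Limits of locally optimal surfaces

A *frame* at stage $n$ is a triple $(x_0,r,A)$ satisfying (B.1), $A\ge e^{\sqrt{\log n}}$ and $A+|x_0|\le n^{\log\log n}$. With $x_0=(y_0,z_0)$, the *rescaling* of a surface $s$ is

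$$\omega\mapsto\{s(y_0+r\omega)-z_0\}/A.$$

**Proposition B.2.** *For admissible $\nu$ there are events $G_n$, holding w.o.p., with the following property. Along any sequence $n\to\infty$, choose configurations in $G_n$, frames with $\delta\to\delta_\infty$, and surfaces $s$. Suppose that on an open ball $O$ the rescalings are bounded in some Hölder norm and converge uniformly to $S$.*

*Fix $\lambda\in\mathbb R$ and $\eta_0>0$. Call a surface $s'$ a competitor if $s'=s$ outside $y_0+rO$ and $|s'-s|\le\eta_0A$. Let $\varphi\in C^2$ and $\omega_0\in O$ satisfy $|\nabla\varphi(\omega_0)|<1$.*

*(i) If $\xi(s',s)\le\lambda Ar^{-2}\#(s',s)$ for all competitors $s'\ge s$, and $S-\varphi$ has a local minimum at $\omega_0$, then $\mathcal A_{\delta_\infty}\varphi(\omega_0)\le\lambda$.*

*(ii) If $\xi(s',s)\le-\lambda Ar^{-2}\#(s',s)$ for all competitors $s'\le s$, and $S-\varphi$ has a local maximum at $\omega_0$, then $\mathcal A_{\delta_\infty}\varphi(\omega_0)\ge\lambda$.*

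*Proof.* We prove (i). Part (ii) follows by reversing the order of surfaces throughout, since Lemma B.1 allows either sign of $w-w'$.

**Step 1: local barriers.** Fix $w$ as in Lemma B.1, a closed ball $V$ of diameter less than one, and an integer $k\ge1+\|w\|_\infty$. Take $\theta\le1/k$ from that lemma with $\eta=1/k$. Consider a frame, translated so that $x_0=0$, and put $f=Aw(\cdot/r)$.

Let $\mathcal F$ be the class of surfaces $f'=Aw'(\cdot/r)\le f$ that equal $f$ outside $rV$ and satisfy $\|w'\|_{C^{1/k}(V)}\le k$. For $f'\in\mathcal F$, set

$$\Gamma(f')=\max_h\min_{h'}\xi(h,h').$$

Here $h$ ranges over surfaces within $\theta A$ of $f$, and $h'$ over surfaces within $2\theta A$ of $f'$ that equal $h$ outside $rV$. The second family contains $h\wedge(f'+\theta A)$, so it is nonempty.

Repeat the modification $w'$ periodically. On a large cube $\Omega$, take the maximizer of $T_\Omega(f_t,\theta A)$ and replace it in each copy of $rV$ by the corresponding minimizer $h'$. The result is feasible for $T_\Omega(f'_t,2\theta A)$. Since $\mathbb E\xi_\Omega(f_t,f'_t)=0$,

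$$\mathbb ET_\Omega(f'_t,2\theta A)\ge\mathbb ET_\Omega(f_t,\theta A)-|\Omega|r^{-D}\,\mathbb E\Gamma(f')-o(|\Omega|).$$

Lemmas A.1(iii) and B.1 now give

$$\mathbb E\Gamma(f')\ge A^2r^{D-2}\Big\{\int_V(w-w')\mathcal A_\delta w-\frac1k\Big\}.$$

The variable $\Gamma(f')$ satisfies (A.1) with volume $O(Ar^D)$. Since $\nu\zeta<1$, we have $A^2r^{D-2}\ge A^c(Ar^D)^{1/2}$. Therefore, except with probability $\exp(-A^{c'})$,

$$\Gamma(f')\ge A^2r^{D-2}\Big\{\int_V(w-w')\mathcal A_\delta w-\frac2k\Big\}.\tag{B.5}$$

**Step 2: the events.** The class $\mathcal F$ has a $\theta A$-net whose size is bounded independently of the frame. The set of frames has a $1$-net of size $n^{O(\log\log n)}$. Thus (B.5) holds on both nets, except with probability $e^{-\log^2n}$ for large $n$.

Enumerate the triples $(w,V,k)$, with $w$ in a countable $C^2$-dense set and $V$ having rational centre and radius. Let $G_n$ require (B.5) on the nets for the first $j_n$ triples, where $j_n\to\infty$ slowly enough.

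Also require that every cell of the grid $(\log n)\mathbb Z^d$ within distance $n^{(\log\log n)^2}$ of the origin contains its expected number of points, up to relative error $(\log n)^{-1/2}$. By Chernoff's bound, this holds w.o.p.

**Step 3: comparison.** Moving each frame to the nearest one in the net does not change the limit on compact subsets of $O$. Suppose that (i) fails.

Take the quadratic Taylor polynomial of $\varphi$, shifted to agree with $S$ at $\omega_0$. Subtract a small multiple of $|\omega-\omega_0|^2$ and add a much smaller constant. The result extends from a small ball to a smooth periodic function with gradient less than one, by a cutoff that varies slowly in $\log|\omega-\omega_0|$. We obtain $w$ and $V\subset O$ with

$$\mathcal A_{\delta_\infty}w>\lambda\text{ on }V,\qquad w<S\text{ on }\partial V,\qquad0<\max_V(w-S)<\eta_0.$$

These conditions are open, so we may take $(w,V)$ from our enumeration.

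Fix a large $k$ and then let $n$ be large. The surface equal to $f\wedge s$ on $rV$ and to $f$ elsewhere belongs to $\mathcal F$. Let $f'$ be its nearest net element, and let $h$ attain $\Gamma(f')$. Define

$$h'=h\wedge s,\qquad s'=h\vee s\qquad\text{on }rV,$$

with $h'=h$ and $s'=s$ elsewhere. Both are surfaces, because $h<s$ on the boundary of $rV$. Moreover, $h'$ is allowed in the definition of $\Gamma(f')$, and $s'$ is a competitor.

The identity $1_{U(s')}+1_{U(h')}=1_{U(s)}+1_{U(h)}$ and (B.5) give

$$\xi(s',s)=\xi(h,h')\ge A^2r^{D-2}\Big\{\int_V(w-S)_+\mathcal A_{\delta_\infty}w-\frac Ck\Big\}.$$

The cell counts give $\#(s',s)=Ar^D\{\int_V(w-S)_++O(1/k)\}$. The constants do not depend on $k$, so the hypothesis of (i) is contradicted when $k$ is large. ∎

### B.3 A Hölder estimate

**Lemma B.3.** *Let $\nu$ be admissible, $\alpha=1/(4d\nu)$ and $c_0>0$. There is a constant $K$ such that the following holds on $G_n$ for large $n$. Let $n^{c_0}\le A\le n^{1/c_0}$, $|x_0|\le n^{1/c_0}$ and $1\le R\le A^\nu$. Let $s$ be a surface with $|s-z_0|\le A$ on $B(y_0,2R)$. Suppose that*

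$$\xi(s',s)\le2AR^{-2}\#(s',s)$$

*for every surface $s'$ that obeys the same bound and equals $s$ outside this ball. Then*

$$|s(y)-s(y')|\le KA\,(|y-y'|/R)^\alpha\quad\text{for }y,y'\in B(y_0,R).$$

*Proof.* For $y,y'\in B(y_0,2R)$, let $\pi$ be the distance from $\{y,y'\}$ to the boundary of the ball. It suffices to bound

$$\mathcal M=\max_{y\ne y'}A^{-1}|s(y)-s(y')|\,(\pi/|y-y'|)^\alpha.$$

The maximum is attained because $s$ is Lipschitz. Suppose $\mathcal M\to\infty$ along a sequence of examples with $n\to\infty$.

At a maximizing pair, put $A'=s(y)-s(y')>0$ and $r=2d|y-y'|$. Since $A'\le2A$, we have $r/\pi\to0$. We also have

$$c\,\mathcal MA(r/R)^\alpha\le A'\le\delta_0r.\tag{B.6}$$

Together with $R\le A^\nu$ and $\alpha\nu\le1/2$, this implies $A'\ge A^{1/2}$ and $A'\ge r^{1/\nu}$ for large $n$. So $((y',s(y')),r,A')$ is a frame.

By maximality, the rescalings in this frame are locally bounded in $C^\alpha$. A subsequence converges, with $A'/r\to\delta_\infty$, to a function $S$ on $\mathbb R^D$ satisfying

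$$S(\omega)-S(\omega')\le\varphi(\omega-\omega'),\qquad\varphi(\omega)=(2d|\omega|)^\alpha.$$

Equality holds at a pair $(\omega_1,0)$ with $|\omega_1|=1/(2d)$, $S(\omega_1)=1$ and $S(0)=0$.

By (B.6), $AR^{-2}=o(A'r^{-2})$. Lowering $s$ by at most $A'/3$ near $\omega_1$ respects the bound $|s-z_0|\le A$, and so does raising it by that amount near $0$. Thus Proposition B.2(ii) applies near $\omega_1$ with every $\lambda<0$, and Proposition B.2(i) applies near $0$ with every $\lambda>0$.

Let $p=\nabla\varphi(\omega_1)$ and $Z=\nabla^2\varphi(\omega_1)$, and note that $|p|=2d\alpha<1$. We use the theorem on sums (Crandall, Ishii and Lions, 1992, Theorem 3.2). For each $\epsilon>0$, it provides symmetric matrices $Z_1,Z_2$ such that $(p,Z_1)$ is in the closed second-order superjet of $S$ at $\omega_1$, $(p,Z_2)$ is in the closed subjet at $0$, and

$$v^\top Z_1v-v'^\top Z_2v'\le(v-v')^\top(Z+2\epsilon Z^2)(v-v')\quad\text{for all }v,v'.$$

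Taking $v=v'$ gives $Z_1\le Z_2$. Since $\omega_1^\top Z\omega_1<0$, taking $v=-v'=\omega_1$ with small $\epsilon$ gives $Z_1\ne Z_2$.

The matrix $E=-\kappa_*\nabla^2\Phi(\delta_\infty p)$ is positive definite, so $\operatorname{tr}(EZ_1)<\operatorname{tr}(EZ_2)$. But the conclusions of Proposition B.2 pass to closed jets by continuity, and give $\operatorname{tr}(EZ_1)\ge0\ge\operatorname{tr}(EZ_2)$. This is a contradiction. ∎

### B.4 Verifying admissibility

**Proposition B.4.** *Every $\nu>1$ with $\nu\zeta<1$ is admissible.*

*Proof.* Suppose that $\nu=1$ or that $\nu$ is admissible. We claim that, for large $H$,

$$\kappa(H)\le\kappa(H/2)+CH^{-(D\nu-1)/2}.\tag{B.7}$$

Put $n=\lceil H\rceil$ and $R=H^\nu$. Let $\Omega$ be a cube of side $W=H^{d\nu+2}$, and let $\Omega'$ be the concentric cube at distance $2R$ from its boundary. Let $s$ attain $T_\Omega(0,H)$.

Partition $\Omega'$ into cubes of side comparable to a small multiple of $R$. On each of them, $s$ oscillates by at most $H/8$. For $\nu=1$ this follows from the Lipschitz property. For admissible $\nu$ it holds on $G_n$ by Lemma B.3.

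Among surfaces bounded by $H$ with this oscillation property, record $\lfloor8s/H\rfloor$ at one point of each cube. Choosing one surface for each record gives a deterministic $H/2$-net on $\Omega'$, of cardinality at most $\exp(C|\Omega|R^{-D})$. Thus w.o.p.

$$T_\Omega(0,H)\le\max_{f\text{ in the net}}\{T_{\Omega'}(f,H/2)+\xi_{\Omega'}(f,0)\}+\sum_{x_i\in(\Omega\setminus\Omega')\times[-H,H]}|\xi_i|.$$

By Lemma A.1(ii) and (iii), each term in the maximum has mean at most $|\Omega|\{\kappa(H/2)+CH^2/W\}$. Each satisfies (A.1) with volume $CH|\Omega|$. Taking $\lambda=(HR^D)^{-1/2}$ there shows that the maximum adds at most $C|\Omega|(HR^{-D})^{1/2}$ to the mean.

The last sum has mean at most $C|\Omega|HR/W$. The exceptional event is negligible by the Cauchy–Schwarz inequality. Finally, Lemma A.1(i) and (iii) give $\kappa(H)\le\mathbb ET_\Omega(0,H)/|\Omega|+CH^2/W$. This proves (B.7).

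Since $D\ge2$, summing (B.7) over dyadic scales gives $\kappa_*<\infty$ and $\kappa_*-\kappa(H)=O(H^{-(D\nu-1)/2})$. Hence every $\nu'>1$ with $\nu'<(3+D\nu)/4$ and $\nu'\zeta<1$ is admissible. Now $(3+D\nu)/4>\nu$ whenever $\nu\zeta<1$. Starting from $\nu=1$, the supremum of the admissible values must therefore be $1/\zeta$, read as $\infty$ when $\zeta=0$. ∎

### B.5 The cost of suppressing fluctuations

**Lemma B.5.** *For $d\in\{3,4\}$ there are $b_0,c>0$ such that*

$$m(0,H,b)\le\kappa_*-c\,b^{1-\zeta}\qquad\text{for all }H>0,\ 0<b\le b_0.$$

*Proof.* Put $\eta=\kappa_*-m(0,H,b)$, $r=b^{-1/2}$, $A=c_1r^\zeta$, $\delta=A/r$ and $V=Ar^D$, where $c_1$ is a small constant. Since $\zeta=(4-D)/3$,

$$\delta^2=c_1^2\,b^{1-\zeta},\qquad A/\sqrt V=\sqrt{c_1}\,b^{1-\zeta}.\tag{B.8}$$

Let $Q$ be a large box made up of cells $P$ congruent to $[0,r]^D\times[0,A]$. For $p=\pm\delta e_j$, let $u^p=z-p\cdot y+v^p$ attain $M_Q(p\cdot y,\Phi(p)H,b/\Phi(p))$. By Lemma A.1(i) and (A.3), as $Q$ grows,

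$$\langle v^p\rangle\ge\kappa_*-\eta-C\delta^2,\qquad|Q|^{-1}\,\mathbb E\sum_{x_i\in Q}v^p(x_i)^2\le\eta/b+o(1).\tag{B.9}$$

Define $\bar u$ and $\Theta$ by (B.2).

We now resample the cell means of the noise. Let $P$ contain $n_P$ points with mean mark $\bar\xi_P$, and let the $\gamma_P$ be new independent standard normals. Given the points, the marks

$$\xi_i^*=\xi_i-\bar\xi_P+\gamma_P/\sqrt{n_P},\qquad x_i\in P,$$

are again independent standard normals. Let $\tilde P$ be $P$ rescaled to a unit cube, and set

$$\psi(\omega,z)=\frac Ad\sum_P\operatorname{sign}(\gamma_P)\operatorname{dist}\big((\omega,z/A),\tilde P^c\big),\qquad u=\bar u+\psi(\Theta,\bar u).$$

By (B.3), $u$ is monotone. Also $|u-z|\le H+A$. Hence

$$|Q|^{-1}\,\mathbb E\sum_{x_i\in Q}\xi_i^*(u-z)(x_i)\le\kappa_*+o(1).$$

We bound the left side from below. Given the original marks and points, $\psi(\Theta,\bar u)$ and the $\gamma_P$ are centred. The left side therefore equals

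$$\langle\bar u\rangle+|Q|^{-1}\,\mathbb E\sum_P\sum_{x_i\in P}\Big\{\frac{\gamma_P}{\sqrt{n_P}}\,\psi(\Theta,\bar u)(x_i)-\bar\xi_P\,(\bar u-z)(x_i)\Big\}.$$

If $\psi(\Theta,\bar u)$ is replaced by $\psi(y/r,z)$, the first term in braces contributes at least $cA/\sqrt V$. The replacement error is at most $C\sum_p|v^p|$ pointwise. By Cauchy–Schwarz and (B.9), this error and the second term together contribute at most $C\sqrt{\eta/(bV)}+o(1)$. We conclude that

$$\eta+C\delta^2\ge\big(cA-C\sqrt{\eta/b}\,\big)/\sqrt V.$$

Thus either $\eta\ge c'bA^2$, or $\eta\ge cA/(2\sqrt V)-C\delta^2$. By (B.8), both alternatives give the claim once $c_1$ is small. ∎

## Appendix C: Isotonic Regression at Nearly Linear Signals

Let $\hat g$ be the isotonic fit to $Z_i=g(x_i)+\xi_i$ on $\mathcal B$, extended as in (2). The residuals have a nonpositive sum over every upper set and a zero sum over every level set of $\hat g$. Consequently,

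$$\{\hat g>t\}\text{ and }\{\hat g\ge t\}\text{ maximize }\sum_{x_i\in U\cap\mathcal B}(Z_i-t)\text{ over upper sets }U.\tag{C.1}$$

### C.1 A rough bound

**Lemma C.1.** *Let $d\ge2$. W.o.p., for all $g$ and all $x\preceq x'$ in $\mathcal B$ with $V=|[x,x']|\ge\log^2n$,*

$$\hat g(x)\le\sup_{x''\preceq x'}g(x'')+\mathrm{plog}\cdot V^{-1/d},\qquad\hat g(x')\ge\inf_{x''\succeq x}g(x'')-\mathrm{plog}\cdot V^{-1/d}.$$

*Proof.* We may take $\mathcal B=[0,N]^d$. By Chernoff's bound and a polynomial grid, w.o.p. every axis-parallel box of volume $V\ge\log^2n$ contains between $V/2$ and $2V$ points. Condition on such a design. We first show that w.o.p.

$$\Big|\sum_{x_i\in U\cap P}\xi_i\Big|\le\mathrm{plog}\cdot(1+|P|)^{1-1/d}\tag{C.2}$$

for all axis-parallel boxes $P\subset\mathcal B$ and all upper sets $U$.

Bisect $P$ in every direction $J$ times, where $J\ge0$ is minimal with $2^{Jd}\ge|P|$. Call a cell *split* if it meets both $U$ and its complement. Each diagonal chain of half-open cells has at most one split cell, so generation $j$ has at most $d2^{jD}$ of them.

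Let $U_j$ be the union of the maximal cells contained in $U$ that belong to generation $j$. Each child of a split cell is inside, outside or split. Hence there are at most $\exp(C2^{jD})$ possibilities for $U_j$, each containing at most $\mathrm{plog}\cdot2^{Jd-j}$ points. A Gaussian union bound shows that the sum over $U_j$ is at most $\mathrm{plog}\cdot2^{JD}$ in absolute value. The split cells of generation $J$ contribute no more than this. Boxes cut out only polynomially many subsets of the sample, so (C.2) follows.

Now let $t=\hat g(x)$ and $U=\{\hat g\ge t\}$. Let $k\ge V/2$ be the number of points in $U\cap[0,x']$. For each such point, $[x_i,x']\subset U$, so $|[x_i,x']|\le2k$.

Partition $[0,x']$ by the dyadic size of each coordinate distance to $x'$, with lowest class $[0,N^{1-d}]$. This gives $O(\log^dn)$ boxes, and those containing a sample point of $U$ have volume at most $Ck$. By (C.2), the mean mark in $U\cap[0,x']$ is at most $\mathrm{plog}\cdot k^{-1/d}$.

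Since $U\setminus[0,x']$ is an upper set, (C.1) shows that $t$ is at most the mean of the $Z_i$ in $U\cap[0,x']$. This proves the first bound. The second follows in the same way from $\{\hat g\le\hat g(x')\}$. ∎

### C.2 Rigidity of level surfaces

For the rest of this appendix, $R=a^{-1/2}$ is deterministic and lies in $[n^{c_0},n]$ for a fixed $c_0>0$. The box $\mathcal B$ has a corner at the origin and diameter polynomial in $n$. Put $u=\hat g/a$. For $\min u\le t<\max u$, the set $\{u>t\}$ is a finite union of orthants intersected with $\mathcal B$. It therefore equals $U(s_t)\cap\mathcal B$ for a surface $s_t$.

**Proposition C.2.** *Fix $\beta\in(\zeta,1)$ and put $\alpha=\beta/(4d)$. There are constants $C_1,K$ such that w.o.p. the following holds for all $g$, $x_0$ and $A\in[R^\beta,R]$. Suppose that $g$ is within $aA$ of a monotone function, that $B(x_0,R\log^{C_1}n)\subset\mathcal B$, and that $|g-az|\le aA/100$ on this ball. Then*

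$$|u(x_0)-z_0|\le A,$$

*and, for $|t-z_0|\le2R$ and $y,y'\in B(y_0,R)$,*

$$|s_t(y)-s_t(y')|\le KA\,(|y-y'|/R)^\alpha.$$

*Proof.* By Proposition B.4, $\nu=1/\beta$ is admissible. We work on $G_n$ and the event of Lemma C.1.

Apply that lemma with cubes of side $R$, noting that $1/R=aR$. It gives $|u-z|\le A_1:=R\log^{C_0}n$ on the ball of half the stated radius, for a constant $C_0$. Set $C_1=C_0+3$. For $|t-z_0|\le2R$, we then have $|s_t-t|\le A_1$ on $B(y_0,\tfrac14R\log^{C_1}n)$.

We claim that the following holds for large $n$. Let $A'\in[A,2A_1]$ and $r=\max(R,A'/\delta_0)$, and let $B(y_1,r\log n)$ lie in the last ball. Then

$$|s_t-t|\le A'\text{ on }B(y_1,r\log n)\quad\Longrightarrow\quad|s_t(y_1)-t|\le A'/2.\tag{C.3}$$

By (C.1), every modification $s'$ of $s_t$ within $\mathcal B$ satisfies

$$\xi(s',s_t)\le-\sum_i\{g(x_i)-at\}\big(1_{U(s')}-1_{U(s_t)}\big)(x_i).\tag{C.4}$$

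Suppose (C.3) fails along a sequence, and rescale in the frames $((y_1,t),r,A')$. If $r>R$, the rescalings are uniformly Lipschitz. If $r=R$, then (C.4) verifies the hypothesis of Lemma B.3, because $|g-at|\le2aA'$ at the relevant points. In both cases the rescalings are locally bounded in $C^\alpha$. A subsequence converges to a function $S$ on $\mathbb R^D$ with $|S|\le1$ and $|S(0)|\ge1/2$.

Say $S(0)\ge1/2$, the other case being symmetric. Where $S>1/4$, lowering $s_t$ by at most $A'/8$ adds only points with $g-at\ge aA'/10\ge A'r^{-2}/10$. So Proposition B.2(ii) applies there with $\lambda=1/10$.

For $\eta>0$, the function $S(\omega)-\eta(1+|\omega|^2)^{1/2}$ attains its maximum at a point where $S\ge1/2$. The test function has gradient and Hessian of order $\eta$. Hence $1/10\le C\eta$ for all small $\eta$, a contradiction. This proves (C.3).

Applying (C.3) $O(\log n)$ times reduces the height from $A_1$ to $A$, while the radius shrinks by $O(A_1\log^2n)$. Hence $|s_t-t|\le A$ on $B(y_0,2R)$. This gives the first assertion. Lemma B.3 and (C.4) give the second. ∎

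### C.3 A lower bound on the fluctuations

**Proposition C.3.** *Let $d\in\{3,4\}$, $0<\beta-\zeta\le1/10$ and $A=R^\beta$. Suppose $|g-az|\le aA/100$ on $\mathcal B$. Let $Q$ be a deterministic axis-parallel cube of side $W\asymp R^2$ whose concentric double $2Q$ lies in $\mathcal B$. Then w.o.p.*

$$\int_{2Q}(u-z)^2\ge c\,|Q|\,R^{2\zeta-4(\beta-\zeta)}.$$

*Proof.* Put $v=u-z$ and $v_i=v(x_i)$. Proposition C.2 gives $|v|\le A$ on $Q$. Among vectors with $z_i+v_i$ monotone, $(v_i)$ maximizes

$$\sum_i\Big\{\big(\xi_i+g(x_i)-az_i\big)v_i-\frac a2v_i^2\Big\}.$$

Let $u'$ attain $M_Q(0,A)$. Keep $u$ at sample points outside $Q$. At $x_i\in Q$, use $u'(x_i)$ clipped between

$$\max\{u(x_k):x_k\notin Q,\ x_k\preceq x_i\}\quad\text{and}\quad\min\{u(x_k):x_k\notin Q,\ x_k\succeq x_i\}.$$

The resulting vector is monotone, and on $Q$ it lies between $u$ and $u'$. By (A.2) and the bound $|v|\le A$ on $\partial Q$, it equals $u'$ at distance more than $2\sqrt dA$ from $\partial Q$.

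W.o.p., $Q$ has at most $2|Q|$ points, and the sum of $|\xi_i|$ over the remaining boundary layer is at most $CA|Q|/W$. Since $1/W\asymp a$, comparing the two objectives gives

$$\sum_{x_i\in Q}\xi_iv_i\ge M_Q(0,A)-CaA^2|Q|\ge|Q|(\kappa_*-C'aA^2).\tag{C.5}$$

The last step uses Lemma A.1(i), the bound $\kappa_*-\kappa(A)=O(aA^2)$ from Proposition B.4, and (A.1) applied to $M_Q/A$. The deviation $A|Q|^{1/2}\log n$ is $o(aA^2|Q|)$.

Define $b$ by $b^{1-\zeta}=C''aA^2$, with $C''$ large. Our range of $\beta$ ensures $bA\le1$, so (A.1) applies to $M_Q(0,A,b)/A$. By Lemmas A.1(ii) and B.5, w.o.p.

$$\sum_{x_i\in Q}(\xi_iv_i-bv_i^2)\le M_Q(0,A,b)\le|Q|\big(\kappa_*-cb^{1-\zeta}+CaA^2\big).$$

Subtracting this from (C.5), and using $2\zeta/(1-\zeta)\le4$, we get

$$\sum_{x_i\in Q}v_i^2\ge c|Q|b^{-\zeta}\ge c'|Q|R^{2\zeta-4(\beta-\zeta)}.$$

Finally, suppose $x$ and $x_i$ share a grid cell of side $\log n$. Monotonicity gives

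$$|v_i|\le|v(x+\mathbf 1\log n)|+|v(x-\mathbf 1\log n)|+C\log n.$$

Each cell has at most $2\log^dn$ points, so $\sum_{x_i\in Q}v_i^2\le C\int_{2Q}v^2+C|Q|\log^2n$. The last term is negligible. ∎

## Appendix D: Proofs of the Results in Section 4

For $L$ with positive entries and geometric mean $\bar L$, we use the *normalized coordinates* $x_{[j]}\mapsto NL_jx_{[j]}/\bar L$. They map the unit cube to a box $\mathcal B$ of volume $n$. The shifted signal becomes

$$g=az+f_0,\qquad a=\sqrt d\,\bar L/N,$$

and $\hat f_L-f_0=\hat g-g$. As before, $R=a^{-1/2}$.

### D.1 Proof of Theorem 4.1

Let $\varepsilon$ be small, $\Lambda=\min(L_+,L^*)$ and

$$\ell=n^{-\varepsilon}(N\Lambda)^{-1/2}.$$

We show that the squared error on $I=[1/4,3/4]^d$ is at least $c\ell^2n^{-2\varepsilon}$ for all $L$. This proves the theorem with $5\varepsilon$ in place of $\varepsilon$.

**Case 1: some $L_j\le1/2$.** In the original coordinates, $\partial_jg\le-1/4$ wherever $\cos(x_{[j]}/\ell)\le-3/4$. On each such interval, which has length of order $\ell$, the error $\hat g-g$ increases at rate at least $1/4$. Its mean square there is at least $c\ell^2$. These intervals cover a fixed fraction of $I$.

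From now on all $L_j>1/2$. In normalized coordinates we then have $|\partial_jg|\le3a/\sqrt d$.

**Case 2: $a\ge\ell n^{-\varepsilon}$.** Use normalized cubes of side $\tau=c_1\min(1,\ell/a)$, with $c_1$ small. Their sides in the original coordinates are at most $2c_1\ell$. A fixed fraction of $I$ is therefore covered by such cubes on which all partial derivatives of $f_0$ are nonnegative. On these cubes $\partial_jg\ge a/\sqrt d$. W.o.p. there are at most $2n$ sample points, so most of these cubes are empty.

Let $x$ be the centre of an empty one. By (2), $\hat g$ is constant on a segment running from $x$ down to a sample point or to the origin. This segment contains a point $x'\preceq x$ with $|x-x'|_\infty=\tau/4$, and $g(x)-g(x')\ge a\tau/(4\sqrt d)$.

So either $(\hat g-g)(x')\ge ca\tau$ or $(\hat g-g)(x)\le-ca\tau$. By monotonicity of $\hat g$, half of this error persists on a cube of side $c'\tau$ above $x'$ or below $x$, respectively. The squared error is therefore at least $c\min(a,\ell)^2\ge c\ell^2n^{-2\varepsilon}$.

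**The remaining slopes.** Now let $a<\ell n^{-\varepsilon}$. Then $N^{1/4}\le R\le CN^{1/2}$ and $|L|_\infty\le Cn$, and every side of $\mathcal B$ is at least $cR^2$. We will show that the $L_2(I)$ error is at least $c\ell$ w.o.p., uniformly over deterministic $L$. By (3), a union bound over a $1/n$-net of these slopes then covers all of them.

Put $A_0=\ell/a$ and $\varepsilon'=\varepsilon/(30d)$. Note that $n^\varepsilon\le A_0\le Cn^{-\varepsilon}R$.

**Case 3: $A_0\ge R^\zeta n^{-\varepsilon'}$.** This is automatic when $\zeta=0$. It implies $a^{1-\zeta/2}\le(N\Lambda)^{-1/2}$. If $\Lambda=L^*$, then (4) gives $\bar L\le\Lambda$. If $\Lambda=L_+$, the same inequality holds by assumption. Thus

$$\ell N/R\le Cn^{-\varepsilon}.\tag{D.1}$$

Let $L_j$ be the smallest entry of $L$, and take $k\ne j$. In the original coordinates, let $e$ be the vector with $e_{[j]}=\pi\ell$, $e_{[k]}=-\pi\ell L_j/L_k$, and all other entries zero. Then $L^\top e=0$, so a shift by $e$ leaves $z$ unchanged. Its normalized length is at most $C\ell N$.

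Apply Proposition C.2 throughout $I$, with $\beta=\zeta+\varepsilon'$ and $A=\max(100dA_0,R^\beta)$. By (D.1), the level surfaces satisfy

$$|s_t(y+e)-s_t(y)|\le CAn^{-\alpha\varepsilon}=o(A_0).\tag{D.2}$$

To check the last step, note that $A=100dA_0$ if $\zeta=0$. If $\zeta>0$, then $A\le CA_0n^{2\varepsilon'}$ and $\alpha\ge1/(12d)$, so $2\varepsilon'<\alpha\varepsilon$.

Cover the image of $[1/3,2/3]^d$ by normalized cubes of diameter $R$. On each of them write

$$|u(x+e)-u(x)|=\int\big|1_{U(s_t)}(x+e)-1_{U(s_t)}(x)\big|\,dt.$$

Since $|u-z|\le A\le R$, only levels within $2R$ of the height of the centre contribute. By (D.2), each contributes on a set of volume $o(A_0R^D)$. Summing over the cubes and returning to the original coordinates gives

$$\int_{[1/3,2/3]^d}|\hat f_L(x+e)-\hat f_L(x)|\,dx=o(aA_0)=o(\ell).$$

On the other hand, $f_0(x+e)-f_0(x)$ equals $-2\ell\sin(x_{[j]}/\ell)$ plus a function of $x_{[k]}$. The corresponding integral for $f_0$ is therefore at least $c\ell$. By the triangle inequality, $\int_I|\hat f_L-f_0|\ge c'\ell$.

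**Case 4: $A_0<R^\zeta n^{-\varepsilon'}$.** Here $d\in\{3,4\}$. Cover a fixed fraction of $I$ by disjoint normalized cubes $2Q$ of side $cR^2$. Proposition C.3 with $\beta=\zeta+\varepsilon'/4$ shows that the root mean square of $u-z$ over $I$ is at least $cR^\zeta n^{-\varepsilon'/2}$. This is much larger than $A_0$. Since $\hat f_L=a(u-z)$ and $|f_0|\le d\,aA_0$, the $L_2(I)$ error exceeds $\ell$. ∎

### D.2 Proof of Remark 4.1

Let $\tilde g$ be any monotone extension of the fitted values. Case 1 used only monotonicity.

In Cases 3 and 4, every normalized cube of side $\log n$ contains a sample point, so $\tilde g(x-\mathbf 1\log n)\le\hat g(x)\le\tilde g(x)$ on $I$. The $L_2(I)$ error of $\hat g$ is therefore at most $2\|\tilde g-g\|+Ca\log n$, and $a\log n=o(\ell)$.

In Case 2 we now have $a\le\sqrt d$. If $a\le C\ell$, use the same cubes as before. Otherwise $f_0$ is negligible relative to $a$, and we use all cubes of a small constant side. Round the original side lengths down to powers of two, so that only polylogarithmically many grids occur. W.o.p., in each grid a fixed fraction of these cells contain exactly one sample point $x_i$, lying in the central half and having $\xi_i\ge1$.

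If $\hat g(x_i)\ge Z_i$, the error at $x_i$ is at least one. Otherwise another sample point above $x_i$ has the same fitted value, since the fit could be improved by raising $\hat g(x_i)$ if none did. Then $\tilde g$ is constant on the segment between the two points. In both cases the argument of Case 2 gives an error of at least $ca$ on a fixed fraction of the cell. ∎

### D.3 Proof of Theorem 4.2

We may assume that $\varepsilon$ is small. Here $\mathcal B=[0,N]^d$, and $g$ is monotone and $Ca$-Lipschitz. We have $R^2\asymp N/\Lambda$, and $\Lambda\le L^*$ gives

$$\Lambda\le CR^{1-\zeta}.\tag{D.3}$$

Let $h_j(x)=\min(R,x_{[j]},N-x_{[j]})$ and $\pi(x)=\prod_j(h_j(x)/R)$. Lemma C.1, applied to boxes with sides $h_j(x)$, gives

$$|\hat g-g|(x)\le\mathrm{plog}\cdot R^{-1}\pi(x)^{-1/d}\qquad\text{if }R^d\pi(x)\ge\log^2n.\tag{D.4}$$

**The interior.** Let $x_0$ be farther than $R\log^{C_1}n$ from $\partial\mathcal B$. After subtracting the constant $f_0(x_0)$, we have $|g-az|\le\mathrm{plog}\cdot aR/\Lambda$ on the ball of that radius.

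Put $A=n^{\varepsilon/3}R/\Lambda$. By (D.3), $A\ge R^\beta$ with $\beta=\zeta+\varepsilon/3$. Use Proposition C.2 if $A\le R$, and (D.4) otherwise. In either case,

$$|\hat g-g|^2(x_0)\le\mathrm{plog}\cdot a^2A^2\le\mathrm{plog}\cdot n^{2\varepsilon/3}(N\Lambda)^{-1}.$$

**The boundary strip.** This strip occupies a fraction at most $\mathrm{plog}\cdot R/N$ of $\mathcal B$. Since $2/d<1$, the square of (D.4) is integrable. It contributes at most $\mathrm{plog}/(NR)$, which is at most $\mathrm{plog}/(N\Lambda)$ by (D.3).

The set where (D.4) does not apply occupies a fraction at most $\mathrm{plog}\cdot R^{1-d}/N$. There we use $|\hat g-g|\le C(\Lambda+\log n)$, which holds w.o.p. because the fit lies between the extreme responses. By (D.3) and $3(1-\zeta)\le d-1$, we have $\Lambda^3\le CR^{d-1}$. So this set also contributes at most $\mathrm{plog}/(N\Lambda)$.

None of the events used depends on $f_0$. ∎

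### D.4 Proofs of Corollary 4.3 and Proposition 4.4

*Proof of Corollary 4.3.* By equivariance we may assume $f_0(0)=0$. All candidates are then bounded w.o.p. by $F=C(L_++\log n)$. For Gaussian errors and a finite family bounded by $F$, Theorem A.1 of TZK gives

$$\|\hat f_{\hat L}-f_0\|^2\le C\min_{L\in\mathcal L}\|\hat f_L-f_0\|^2+O_P\Big(\log(\operatorname{card}\mathcal L)\,\frac{F\sqrt{\log n}+F^2}n\Big).$$

The remainder is at most $\mathrm{plog}\cdot N^{1-d}$, whereas $\rho_n(L_+)\ge N^{-4/3}$. Theorem 4.2 bounds the minimum. ∎

*Proof of Proposition 4.4.* Work in the original coordinates, with $h=n^{-1/(d+2)}$ and $h_j(x)=\min(h,x_{[j]},1-x_{[j]})$. W.o.p., the squared error of either estimator at $x$ is at most

$$\mathrm{plog}\cdot\Big[h^2+\min\Big\{1,\frac1{n\prod_jh_j(x)}\Big\}\Big].$$

For least squares with $d=2$, this follows from Lemma C.1. For the block estimator, take $x\pm(h_j(x))_j$ as one corner in the max–min formula. A union bound shows that the mean error over any box containing $k$ points is at most $k^{-1/2}\log n$ in absolute value. Where the boxes are too small for these arguments, both estimators lie between the extreme responses. The displayed bound integrates to at most $\mathrm{plog}\cdot\{h^2+(nh^d)^{-1}\}$. ∎
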